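\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}

\title{\textbf{A Short Proof of the Efficiency Theorem for\\ Cox Regression with an Auxiliary Outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cox model can borrow information from a continuous auxiliary outcome through a quadratic penalty on the difference between their baseline covariate effects. For the case of equal effects, Wang, Li, Yang and Ma (2026) found a closed form for the asymptotic covariance of the penalized Cox coefficient and proved that it never exceeds the covariance of the separate fit. We give a short proof of both statements under the same assumptions. A single identity expresses the covariance through the weights in the influence function. Back-substitution turns this identity into the closed form, and expanding one square turns it into the ordering. The proof uses no matrix square roots, eigenvalues, partitioned-inverse formula, or monotonicity of matrix inversion. It also identifies exactly which contrasts gain precision, and shows that the ordering survives when the auxiliary residual variance is understated by a factor of at most two.
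\end{abstract}

\noindent\textbf{Keywords:}
auxiliary outcome; Cox regression; influence function; quadratic penalty; sandwich covariance

\section{Introduction}
\label{sec:intro}

Studies with a survival endpoint usually record other responses, such as a biomarker or a symptom score, that depend on the same prognostic factors. \citet{wang2026} use such a response by fitting a Cox model and a partially linear model together, with a penalty that draws their baseline covariate effects toward each other. Their main result, Theorem~2 of that paper, treats the case in which the two effects agree. It gives a formula for the asymptotic covariance $V_\lambda$ of the Cox coefficient at penalty level $\lambda$, and it states that $V_\lambda\preceq V_0$ in the positive-semidefinite order. How much matrix theory do these two conclusions require?

The original proof has four stages. It eliminates the auxiliary coefficient and computes the covariance of the reduced score. It proves that two intermediate matrices are positive semidefinite, using matrix square roots and eigenvalues. It extracts the formula with the partitioned inverse. Finally, it obtains the ordering from a chain of inequalities in which inversion twice reverses the semidefinite order.

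Related comparisons have a long history. Variance reduction by a quadratic penalty is the basis of ridge regression \citep{hoerl1970,theobald1974}. \citet[proof of Proposition~7]{buchweitz2020} study it by writing the inverse covariance as a quadratic in $\lambda$, and \citet{iwasawa2025} treats nonlinear likelihoods. Penalties that link two data sets are analyzed by \citet{chen2015} and \citet{hector2022}. For a penalized Cox model with information $\mathcal B$ and penalized Hessian $\mathcal A\succeq\mathcal B$, \citet{gray1992} uses the covariance $\mathcal A^{-1}\mathcal B\mathcal A^{-1}$ and \citet{verweij1994} use the larger matrix $\mathcal A^{-1}$. The ordering in the theorem is an instance of the familiar chain $\mathcal A^{-1}\mathcal B\mathcal A^{-1}\preceq\mathcal A^{-1}\preceq\mathcal B^{-1}$, and we claim no novelty for that inequality. Quoting it would remove the eigenvalue calculation from the original proof. It would still rely on order reversal under inversion, however, and the formula would still need its own derivation through the reduced score and the partitioned inverse.

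We obtain the formula and the ordering together, without any of these steps. \citet{wang2026} solve the linearized equations with the random score on the right-hand side, so that the score must be transformed along with the matrix. We eliminate the variables in the same order, but with the right-hand side $(I_p,0,0)^\top$. Two of the three block equations are then homogeneous, and there is no score to transform. If the solution has blocks $u,v,w$ and $G$ is the Gram matrix of the penalty, then
\[
V_\lambda=u-\lambda(v-w)^\top G(v-w).
\]
The two terms here are the two terms of the closed form. The ordering follows by expanding the squared distance between the solutions at $\lambda$ and at zero, a device borrowed from the usual proof of the Gauss--Markov theorem.

Section~\ref{sec:model} recalls the estimator. Section~\ref{sec:theory} states the assumptions, the theorem, and two by-products of the argument. Appendix~\ref{app:proofs} contains the proofs, which use no result from the papers cited above.

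\section{Model and estimation}
\label{sec:model}

The setting is the fixed-sieve setting of \citet{wang2026}, with a few symbols renamed.

\subsection{Outcome models}

An observation is $O=(Y,\widetilde T,\delta,Z,X)$. Here $Y$ is the auxiliary outcome, $\widetilde T=\min(T,T^c)$ is the smaller of the event and censoring times, $\delta=\ind(T\le T^c)$, and $Z\in\R^p$ and $X$ are covariates. The auxiliary outcome satisfies
\[
Y=Z^\top\alpha_0+f_{Y0}(X)+\varepsilon,
\qquad \E(\varepsilon\mid Z,X)=0,
\]
and the conditional hazard of $T$ is $h_0(t)\exp\{Z^\top\beta_0+f_{T0}(X)\}$ with $h_0$ unspecified. The target is $\beta_0$. Both covariate effects are centered and lie in the span of a fixed basis $b(x)\in\R^K$, so that $f_{Y0}=b^\top\theta_{Y0}$ and $f_{T0}=b^\top\theta_{T0}$. Write
\[
N(t)=\ind(\widetilde T\le t,\delta=1),\qquad
R(t)=\ind(\widetilde T\ge t),\qquad
\Lambda_0(t)=\int_0^t h_0(r)\,dr.
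\]

\subsection{Penalized estimation}

Fix a horizon $\tau$, a scale $\sigma_Y^2>0$, and a penalty level $\lambda\ge0$. Put $\eta_i=Z_i^\top\beta+b(X_i)^\top\theta_T$ and $G_n=n^{-1}\sum_i b(X_i)b(X_i)^\top$. The estimator minimizes
\begin{align}
&\frac1{2n\sigma_Y^2}\sum_{i=1}^n\{Y_i-Z_i^\top\alpha-b(X_i)^\top\theta_Y\}^2
-\frac1n\sum_{i=1}^n\int_0^\tau
\Bigl[\eta_i-\log\Bigl\{\frac1n\sum_{j=1}^nR_j(t)e^{\eta_j}\Bigr\}\Bigr]dN_i(t)
\notag\\
&\qquad+\frac\lambda2(\theta_T-\theta_Y)^\top G_n(\theta_T-\theta_Y).
\label{eq:criterion}
\end{align}
We profile out $\alpha$ and collect the other parameters in $\vartheta=(\beta^\top,\theta_T^\top,\theta_Y^\top)^\top$, with true value $\vartheta_0$. The minimizer is $\widehat\vartheta_\lambda$, and its first block is $\widehat\beta_\lambda$. Separate estimation corresponds to $\lambda=0$.

\section{Asymptotic properties}
\label{sec:theory}

\subsection{Fixed-sieve expansion}

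\subsubsection{Scores and information matrices}

Let $\xi=(Z^\top,b(X)^\top)^\top$ and $\eta_0=Z^\top\beta_0+f_{T0}(X)$, and define
\[
s^{(0)}(t)=\E\{R(t)e^{\eta_0}\},\qquad
\bar\xi(t)=\frac{\E\{R(t)e^{\eta_0}\xi\}}{s^{(0)}(t)},\qquad
M(t)=N(t)-\int_0^tR(r)e^{\eta_0}\,d\Lambda_0(r).
\]
Let $b_\perp=b(X)-\E\{b(X)Z^\top\}\{\E(ZZ^\top)\}^{-1}Z$. The Cox score, the profiled auxiliary score, and the stacked score are
\[
s_S=\int_0^\tau\{\xi-\bar\xi(t)\}\,dM(t),\qquad
s_Y=\frac{\varepsilon\,b_\perp}{\sigma_Y^2},\qquad
s=\begin{pmatrix}s_S\\s_Y\end{pmatrix}.
\]
The population Hessians at the truth of the Cox loss and of the profiled auxiliary loss, and the population Gram matrix, are respectively
\[
\mathcal I_T=\begin{pmatrix}A&C\\C^\top&D\end{pmatrix},\qquad
E=\frac{\E(b_\perp b_\perp^\top)}{\sigma_Y^2},\qquad
G=\E\{b(X)b(X)^\top\},
\]
where $A$ is $p\times p$ and $D$ is $K\times K$. The Hessians for $\vartheta$ without and with the penalty are thus
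\begin{equation}
\mathcal B=\begin{pmatrix}A&C&0\\C^\top&D&0\\0&0&E\end{pmatrix},
\qquad
\mathcal A_\lambda=\mathcal B+\lambda\begin{pmatrix}0&0&0\\0&G&-G\\0&-G&G\end{pmatrix}.
\label{eq:AB}
\end{equation}

\subsubsection{Regularity conditions and limiting distribution}

The following conditions restate Assumptions~1--5 of \citet{wang2026}.

\begin{assumption}[Sampling and risk sets]
\label{ass:sampling}
The sample $O_1,\dots,O_n$ is i.i.d., with $T\perp T^c\mid(Z,X)$. Moreover, $\tau$ and $\Lambda_0(\tau)$ are finite, $\Pp(\widetilde T\ge\tau)>0$, and $\inf_{0\le t\le\tau}s^{(0)}(t)>0$.
\end{assumption}

\begin{assumption}[Nonsingularity]
\label{ass:pd}
The matrix $\E(\xi\xi^\top)$ is finite, and $\E(ZZ^\top)$, $\mathcal I_T$, $E$, and $G$ are finite and positive definite.
\end{assumption}

\begin{assumption}[Information identities]
\label{ass:identity}
$\Var(s_S)=\mathcal I_T$ and $\Var(s_Y)=E$.
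\end{assumption}

\begin{assumption}[Score orthogonality]
\label{ass:orth}
$\Cov(s_Y,s_S)=0$.
\end{assumption}

\begin{assumption}[Local expansion]
\label{ass:quad}
At each fixed $\lambda$, the estimator $\widehat\vartheta_\lambda$ converges in probability to the minimizer of the profiled population criterion. Linearizing the estimating equations at that point leaves a remainder that is $o_p(n^{-1/2})$ at $\widehat\vartheta_\lambda$, and the empirical derivative matrix is consistent for the nonsingular population one. The unpenalized empirical score is asymptotically linear and obeys a joint central limit theorem.
\end{assumption}

By Assumption~\ref{ass:pd}, $\mathcal B$ is positive definite. The matrix added to it in \eqref{eq:AB} is positive semidefinite, so $\mathcal A_\lambda$ is positive definite as well. We may therefore define the $(p+2K)\times p$ matrix $U_\lambda$ by
\begin{equation}
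\mathcal A_\lambda U_\lambda=\mathbf e,
\qquad \mathbf e=(I_p,0,0)^\top.
\label{eq:U}
\end{equation}
It contains the weights that $\widehat\beta_\lambda$ places on the scores.

\begin{proposition}
\label{prop:linear}
If $f_{Y0}=f_{T0}$ and Assumptions~\ref{ass:sampling}, \ref{ass:pd}, and \ref{ass:quad} hold, then for each fixed $\lambda\ge0$,
\[
\sqrt n(\widehat\beta_\lambda-\beta_0)
=\frac1{\sqrt n}\sum_{i=1}^nU_\lambda^\top s(O_i)+o_p(1)
\rightsquigarrow N(0,V_\lambda),
\qquad V_\lambda=U_\lambda^\top\Var(s)U_\lambda.
\]
\end{proposition}

This is the standard linearization, as in Theorem~1 of \citet{wang2026}. Its proof is included to keep the paper self-contained.

\subsection{Efficiency under equal baseline covariate effects}

The closed form is written in terms of the matrices
\begin{align*}
W_\lambda&=\lambda G(E+\lambda G)^{-1},&
K_\lambda&=\lambda G-\lambda^2G(E+\lambda G)^{-1}G,&
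H_\lambda&=D+K_\lambda,\\
P_\lambda&=A-CH_\lambda^{-1}C^\top,&
\Delta_\lambda&=K_\lambda-W_\lambda EW_\lambda^\top.
\end{align*}

\begin{theorem}[{\citealp[Theorem~2]{wang2026}}]
\label{thm:main}
Let $f_{Y0}=f_{T0}$ and let Assumptions~\ref{ass:sampling}--\ref{ass:quad} hold. For each fixed $\lambda\ge0$, the matrices $H_\lambda$ and $P_\lambda$ are invertible,
\begin{equation}
V_\lambda=P_\lambda^{-1}-P_\lambda^{-1}CH_\lambda^{-1}\Delta_\lambda H_\lambda^{-1}C^\top P_\lambda^{-1},
\label{eq:closed}
\end{equation}
and
\begin{equation}
0\preceq V_\lambda\preceq V_0=(A-CD^{-1}C^\top)^{-1}.
\label{eq:order}
\end{equation}
\end{theorem}

The proof evaluates the gain exactly. If $v$ and $w$ are the blocks of $U_\lambda$ belonging to $\theta_T$ and $\theta_Y$, then
\begin{equation}
V_0-V_\lambda=(U_\lambda-U_0)^\top\mathcal B\,(U_\lambda-U_0)+2\lambda(v-w)^\top G(v-w).
\label{eq:gain}
\end{equation}
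The first term is the asymptotic covariance of the difference between the penalized and separate estimators. The second is proportional to the penalty evaluated at the weights. The cases of equality can be read from this identity.

\begin{corollary}
\label{cor:strict}
In the setting of Theorem~\ref{thm:main}, let $\lambda>0$ and $a\in\R^p$. Then $a^\top V_\lambda a<a^\top V_0a$ if and only if $C^\top V_0a\ne0$.
\end{corollary}

Unlike the conditions in Corollary~1 of \citet{wang2026}, this criterion does not involve $\lambda$, $E$, or $G$. The Cox information alone determines whether a contrast benefits from borrowing.

\subsection{Misspecified auxiliary variance}

The identity $\Var(s_Y)=E$ can fail when the auxiliary errors are heteroskedastic or $\sigma_Y^2$ is chosen incorrectly. Equation~\eqref{eq:gain} shows how large a failure the ordering tolerates.

\begin{corollary}
\label{cor:two}
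The ordering \eqref{eq:order} remains true if the hypothesis $\Var(s_Y)=E$ of Theorem~\ref{thm:main} is weakened to $\Var(s_Y)\preceq2E$. No larger constant can replace $2$.
\end{corollary}

The weaker hypothesis holds whenever $\E(\varepsilon^2\mid Z,X)\le2\sigma_Y^2$. The constant parallels a well-known property of a scalar control variate, which does no harm as long as its coefficient lies between zero and twice the optimal value. Neither corollary is used in the proof of Theorem~\ref{thm:main}.

\appendix
\section{Proofs of the main results}
\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:linear}}
\begin{proof}
Since $\theta_{T0}=\theta_{Y0}$, the empirical and population penalties both have zero gradient at $\vartheta_0$. Also $\E(s)=0$, because $M$ is a martingale and $\E(\varepsilon\mid Z,X)=0$. The profiled population criterion is convex, and at $\vartheta_0$ it has gradient zero and positive-definite Hessian $\mathcal A_\lambda$. Its unique minimizer is therefore $\vartheta_0$. Assumption~\ref{ass:quad}, applied to the first-order condition for \eqref{eq:criterion}, gives
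\[
\{\mathcal A_\lambda+o_p(1)\}\sqrt n(\widehat\vartheta_\lambda-\vartheta_0)
=\frac1{\sqrt n}\sum_{i=1}^ns(O_i)+o_p(1).
\]
The right-hand side converges in distribution to $N\{0,\Var(s)\}$. The claim follows from Slutsky's theorem and $\mathbf e^\top\mathcal A_\lambda^{-1}=U_\lambda^\top$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assumptions~\ref{ass:identity} and \ref{ass:orth} say that $\Var(s)=\mathcal B$, so $V_\lambda=U_\lambda^\top\mathcal BU_\lambda\succeq0$. Let $u,v,w$ be the blocks of $U_\lambda$, with $p$, $K$, and $K$ rows, and put $d=v-w$. The three rows of \eqref{eq:U} are
\begin{equation}
Au+Cv=I_p,\qquad C^\top u+Dv+\lambda Gd=0,\qquad Ew=\lambda Gd.
\label{eq:rows}
\end{equation}
The matrix $u=\mathbf e^\top U_\lambda=U_\lambda^\top\mathcal A_\lambda U_\lambda$ is symmetric, and by \eqref{eq:AB},
\begin{equation}
V_\lambda=u-\lambda d^\top Gd.
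\label{eq:key}
\end{equation}

\emph{The ordering.} Since $\mathcal BU_0=\mathbf e$, we have $U_0^\top\mathcal BU_\lambda=u$. Hence, by \eqref{eq:key},
\[
(U_\lambda-U_0)^\top\mathcal B\,(U_\lambda-U_0)=V_\lambda-2u+V_0=V_0-V_\lambda-2\lambda d^\top Gd.
\]
This is \eqref{eq:gain}, and it shows that $V_\lambda\preceq V_0$.

\emph{The formula.} The symmetric matrix $H_\lambda$ is invertible: for $x\in\R^K\setminus\{0\}$, the stacked vector $y=(0;\,x;\,W_\lambda^\top x)$ has $\mathcal A_\lambda y=(Cx;\,H_\lambda x;\,0)$, so $x^\top H_\lambda x=y^\top\mathcal A_\lambda y>0$. Now read \eqref{eq:rows} from right to left. The third equation gives $w=W_\lambda^\top v$, and thus $\lambda Gd=K_\lambda v$. The second then gives $v=-H_\lambda^{-1}C^\top u$, and the first gives $P_\lambda u=I_p$, so that $u=P_\lambda^{-1}$. Because $\lambda Gd$ equals both $K_\lambda v$ and $Ew$,
\[
\lambda d^\top Gd=v^\top K_\lambda v-w^\top Ew=v^\top\Delta_\lambda v.
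\]
Thus \eqref{eq:key} is \eqref{eq:closed}. At $\lambda=0$ it reads $V_0=P_0^{-1}=(A-CD^{-1}C^\top)^{-1}$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:strict}}
\begin{proof}
By the preceding proof, $U_0$ has blocks $u_0=V_0$, $v_0=-D^{-1}C^\top V_0$, and $w_0=0$. If $a^\top(V_0-V_\lambda)a=0$, then \eqref{eq:gain} forces $U_\lambda a=U_0a$ and $va=wa$. Hence $v_0a=w_0a=0$, that is, $C^\top V_0a=0$. Conversely, if $C^\top V_0a=0$, the last two blocks of $U_0a$ vanish, so $\mathcal A_\lambda U_0a=\mathcal BU_0a=\mathbf ea$. Then $U_\lambda a=U_0a$, and the two variances agree.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:two}}
\begin{proof}
Write $\Sigma=\Var(s_Y)$. Proposition~\ref{prop:linear} now gives $V_\lambda=U_\lambda^\top\mathcal BU_\lambda+w^\top(\Sigma-E)w$, and $V_0$ is unchanged because $w_0=0$. The right-hand side of \eqref{eq:gain} still equals $V_0-U_\lambda^\top\mathcal BU_\lambda$, since this is an algebraic consequence of \eqref{eq:AB} and \eqref{eq:U}. Let $z$ consist of the first $p+K$ rows of $U_\lambda-U_0$. As $\mathcal B$ is block diagonal,
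\begin{equation}
V_0-V_\lambda=z^\top\mathcal I_Tz+w^\top(2E-\Sigma)w+2\lambda d^\top Gd,
\label{eq:two}
\end{equation}
which is positive semidefinite when $\Sigma\preceq2E$.

For sharpness, fix $c>2$, $\lambda>0$, and a law for $(T,T^c,Z,X)$ with $C\ne0$, so that $v_0\ne0$. Let $\varepsilon$ be independent of these variables with variance $c\sigma_Y^2$, and let $\kappa=\sigma_Y^{-2}\downarrow0$. Then $\Sigma=cE$ and $E=\kappa E_1$, where $E_1=\E(b_\perp b_\perp^\top)$ is fixed and positive definite. It follows that $W_\lambda=I_K+O(\kappa)$ and $K_\lambda=O(\kappa)$. The expressions for $u,v,w$ in the proof of Theorem~\ref{thm:main} give $z=O(\kappa)$, $d=O(\kappa)$, and $w=v_0+O(\kappa)$. By \eqref{eq:two},
\[
V_0-V_\lambda=(2-c)\,\kappa\,v_0^\top E_1v_0+O(\kappa^2),
\]
and this matrix is not positive semidefinite for small $\kappa$.
\end{proof}

\end{document}
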